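# Beyond Particle Approximations: Dimension-Free Quasi-Polynomial Estimation of the 2-Wasserstein Design Utility under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected squared 2-Wasserstein distance from prior to posterior has been proposed as an alternative to expected information gain in Bayesian optimal experimental design. In high dimension it is computed with neural solvers that carry no error guarantee. We show that, under Gaussian priors, it can be estimated from a number of likelihood evaluations that is independent of the dimension and quasi-polynomial in the accuracy.

Let $\mu$ be a Gaussian measure with covariance at most the identity, and let $\nu\propto g\mu$, where $g$ is measurable, $0\le g\le1$ and $\int g\,d\mu\ge1/\Lambda$. We estimate $W_2^2(\mu,\nu)$ with mean absolute error $\epsilon$ from $\exp(O(\log^{30}(\Lambda/\epsilon)))$ evaluations of $g$. Neither smoothness nor log-concavity of $g$ is assumed. For an experiment whose information density $\imath$ satisfies $\mathbb E e^{\imath/K}\le2$, the design utility can then be estimated from $\exp(O((K\log(K/\epsilon))^{30}))$ simulations and likelihood evaluations. The main step is a solver for entropic optimal transport that needs only polylogarithmically many Newton and Sinkhorn steps. The exponents are large, so this is a complexity result and not yet a practical method.

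## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by how much they are expected to change the distribution of an unknown parameter. Let $X\in\mathbb R^d$ have prior $\mu$, and let a design $\xi$ produce an outcome $Y$ with likelihood $p(y\mid x,\xi)$ and posterior $\mu^Y$. Measuring the change by relative entropy gives the expected information gain (EIG). Helin et al. (2025) and Kerrigan et al. (2025) measure it by transport, which leads to

$$U(\xi)=\mathbb E\,W_2^2(\mu,\mu^Y).$$

Wu, Liang and Yang (2026) argue that geometric utilities are both stable and computable in high dimension. They prove stability bounds for integral probability metrics. Their evidence for computability in high dimension is numerical: a neural transport solver ranks designs by $U$ correctly in dimensions 32 and 64. Whether any method can be guaranteed to do so is left open.

There are two reasons for doubt. Particle approximations converge at the rate $n^{-1/d}$, so their cost is exponential in the dimension. One can avoid particles by running a transport solver on the continuous measures and evaluating each iterate by Monte Carlo over the previous one. The cost is then exponential in the number of iterations, and known bounds on that number for Sinkhorn's algorithm are polynomial in $1/\epsilon$.

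We show that both exponentials can be avoided when the prior is Gaussian and the likelihood can be evaluated. The starting point is that a Newton step for the transport problem is an average along a Markov chain. It adds only one level of nesting, however long the chain must run. The work lies in proving that few steps suffice when the posterior has no regularity.

**Contributions.**

- **Dimension-free, quasi-polynomial estimation of $W_2$.** Theorem 4.1 covers a Gaussian and any measure with bounded density relative to it. The density may be discontinuous or multimodal, and it may vanish.
- **A guarantee for Wasserstein design.** Theorem 4.2 covers Gaussian priors and experiments whose information density has an exponential moment. These include all experiments with finitely many outcomes, and bounded or Lipschitz forward maps with Gaussian noise.
- **A transport solver with polylogarithmically many steps.** For a Gaussian source and a target of bounded relative density, Theorem 4.3 gives a step count that is polylogarithmic in the accuracy, the regularization and the density bound.

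Section 2 discusses earlier work, and Section 3 fixes the cost model. Section 4 states the results and explains the algorithm. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Wasserstein Design Criteria.** Helin et al. (2025) compute $U$ for linear-Gaussian models and prove perturbation bounds, which give rates for empirical priors. Kerrigan et al. (2025) study a wider family of transport criteria. Wu, Liang and Yang (2026) treat integral probability metrics and use $U$ in their high-dimensional experiments. These works give no cost bound for nonlinear models that is uniform in the dimension.

**Transport in High Dimension.** Estimating Wasserstein distances from samples suffers from the curse of dimensionality (Niles-Weed and Rigollet, 2022). Importance weights do not change the order of the particle error (Coste and Goldman, 2026). Entropic costs have dimension-free rates at fixed regularization (Rigollet and Stromme, 2022), but this leaves the bias uncontrolled. Beigi et al. (2025) transport a Gaussian to a conditioned Gaussian in polynomial time with oracle access, attaining the Knothe–Rosenblatt cost, which need not be optimal. For general graphs of bounded degree, estimating the size of a maximum matching needs a number of queries exponential in $1/\epsilon$ (Behnezhad et al., 2023). We know of no earlier estimator of $W_2$ for arbitrary bounded densities with cost quasi-polynomial in $d/\epsilon$.

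**Solvers and Borrowed Tools.** Iteration bounds for Sinkhorn's algorithm are polynomial in the inverse regularization (Altschuler et al., 2017; Chizat et al., 2024). The second of these papers exploits log-concavity of one marginal through the Prékopa–Leindler inequality. The damped Newton method of Kitagawa et al. (2019) converges globally, at a rate that depends on the instance.

Our Newton estimate rests on the log-concavity of choice probabilities, an idea that goes back to Caplin and Nalebuff (1991). We also use temperature scaling (Schmitzer, 2019), damped Sinkhorn steps (Chizat et al., 2018) and nested sampling of a recursion (Kearns et al., 2002). Lemma 4.1 is a version of known comparisons between entropic and quadratic costs (Conforti and Tamanini, 2021; Monsaingeon et al., 2023). We prove the form that we need.

## 3 The Wasserstein Utility and Its Cost

### 3.1 Cost Model

After a translation, a rotation and a change of units, the prior is

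$$\mu=\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad 0<\sigma_i\le1 .$$

The distance $W_2$ is taken in the Euclidean norm. The prior is known. An algorithm may simulate $(X,Y)$ and evaluate the likelihood at points of its choice, and we count these calls. The number of arithmetic operations and scalar random draws made by our algorithm obeys the same bounds, multiplied by $d$. The letters $C$ and $c$, when they denote constants, and all constants in $O(\cdot)$ are absolute.

### 3.2 Motivating Examples: What Any Estimator Needs

Take $\Sigma=I$. First, samples alone cannot give a dimension-free bound. For a unit vector $v$, let $\nu_v$ be $\mu$ conditioned on $\langle v,x\rangle>0$. Comparing means gives $W_2^2(\mu,\nu_v)\ge2/\pi$. The densities of $\nu_v$ and $\nu_{v'}$ have inner product $1+\frac2\pi\arcsin\langle v,v'\rangle$ in $L^2(\mu)$. For uniformly random $v$, the $\chi^2$-divergence between $n$ samples from $\nu_v$ and $n$ samples from $\mu$ is therefore at most $\mathbb E e^{n|\langle v,v'\rangle|}-1$. This tends to zero if $n=o(\sqrt d)$.

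Second, the cost must grow with the density bound $\Lambda$. Divide space into small cubes and keep each with probability $4/\Lambda$. Let $g$ be the indicator of the kept set, or of its intersection with $\{x_1>0\}$. As the mesh shrinks, the squared distance from $\mu$ tends to zero in the first case and is at least $2/\pi-o(1)$ in the second. In both cases, $\Lambda/100$ evaluations return only zeros with probability at least $0.96$.

## 4 Complexity Analysis

> *How many likelihood evaluations determine the Wasserstein utility to accuracy $\epsilon$, if the dimension is arbitrary and the likelihood has no regularity?*

### 4.1 Main Results

**Theorem 4.1 (Estimating the Distance).** *Let $\mu$ be as in Section 3.1, $\Lambda\ge2$ and $\epsilon\in(0,1/2)$. There is a randomized algorithm that makes at most*

$$\exp\big(C\log^{30}(\Lambda/\epsilon)\big)$$

*evaluations of a measurable function $g:\mathbb R^d\to[0,1]$. Whenever $\int g\,d\mu\ge1/\Lambda$, its output $\widehat W$ satisfies*

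$$\mathbb E\,\big|\widehat W-W_2^2(\mu,\nu)\big|\le\epsilon,\qquad \nu=\frac{g\,\mu}{\int g\,d\mu}.$$

Now fix a design and drop it from the notation. The information density is $\imath=\log\big(p(Y\mid X)/p(Y)\big)$. Its mean is the EIG.

**Assumption 1.** For a known $K\ge1$, we have $\mathbb E e^{\imath/K}\le2$.

**Theorem 4.2 (Estimating the Utility).** *Let $\mu$ be as in Section 3.1 and $\epsilon\in(0,1/2)$. Under Assumption 1 there is an estimator with $\mathbb E|\widehat U-U|\le\epsilon$ that uses at most*

$$\exp\big(C\,(K\log(K/\epsilon))^{30}\big)$$

*simulations and likelihood evaluations. It does not require the evidence $p(y)$.*

*Proofs.* See Appendices E and F.

### 4.2 Mathematical Setup and Notation

We identify a measure with its density relative to $\mu$. Write $\mu(h)=\int h\,d\mu$, let $\|\cdot\|$ be the supremum norm, and put

$$H(\alpha)=\mu(\alpha\log\alpha),\qquad W=\tfrac12W_2^2,\qquad \Delta(h,G)=\mu\big((h-G)_+\big).$$

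We call $\Delta(h,G)$ the deficit. It satisfies the triangle inequality. Talagrand's (1996) inequality states that $W_2^2(\alpha,\mu)\le2H(\alpha)$.

For a temperature $T>0$, define $\tau_i$ by $2\sigma_i^2\sinh\tau_i=T$ and put $A_T=\operatorname{diag}(e^{-\tau_i})$. The Ornstein–Uhlenbeck kernel $P_T(x,\cdot)=\mathcal N(A_Tx,TA_T)$ is reversible for $\mu$, with density

$$k_T(x,z)=\exp\frac{\langle x,z\rangle-q_T(x)-q_T(z)}{T},\qquad q_T(x)=\tfrac12\langle x,A_Tx\rangle+\text{const}.$$

A *potential* is a bounded measurable function. For potentials $a,b$, define a transform, a Markov kernel and a plan by

$$b^T=-T\log P_Te^{b/T},\qquad M_{b,T}(x,dz)\propto e^{b(z)/T}P_T(x,dz),$$

$$\pi_T(a,b)=e^{(a(x)+b(z))/T}k_T(x,z)\,\mu(dx)\mu(dz).$$

The transform is one Sinkhorn step. It reverses order, is 1-Lipschitz in $\|\cdot\|$, and satisfies $(b+s)^T=b^T-s$ for constants $s$. The marginals of $\pi_T(a,b)$ are $e^{(a-b^T)/T}$ and $e^{(b-a^T)/T}$. In particular, $\pi_T(b^T,b)$ has first marginal $\mu$ and second marginal

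$$G_T(b)=e^{(b-b^{TT})/T}.$$

Solving the entropic transport problem means finding $b$ with $G_T(b)=\nu$.

Let $\mathcal C$ be the set of potentials $c$ for which $|x|^2/2-c(x)$ is convex. It is closed under minima, convex combinations and addition of constants. It contains every transform, because $q_T-b^T$ is a multiple of a log-Laplace transform and $A_T\preceq I$.

A potential $b$ is *$k$-tame at temperature $T$* if it comes with some $c\in\mathcal C$ such that $\|b-c\|\le kT$. The kernel $M_{b,T}(x,\cdot)$ is then within a factor $e^{2k}$ of a strongly log-concave measure, so it can be sampled.

**Lemma 4.1 (Comparison with the Quadratic Cost).** *For potentials $a,b$, put $D_{a,b}(\alpha,\beta)=\int a\,d\alpha+\int b\,d\beta-W(\alpha,\beta)$.*

1. *If $\pi_T(a,b)$ has mass at most one, then $D_{a,b}(\alpha,\beta)\le T(H(\alpha)+H(\beta))$ for all bounded probability densities $\alpha,\beta$.*
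2. *If a set has mass $m>0$ under $\pi_T(a,b)$, and $\alpha,\beta$ are the marginals of the normalized restriction to it, then $D_{a,b}(\alpha,\beta)\ge T\log m+\frac T2(H(\alpha)+H(\beta))$.*
3. *If $\pi_t(a,b)$ has mass at most one and $T\ge2t$, then so does $\pi_T(a,b)$.*

*Proof.* See Appendix A.

The regularization bias is thus governed by entropy relative to the prior, and the dimension does not appear.

From now on, fix a final temperature $t\le1/2$ and write $G(b)=G_t(b)$. Given a bound $\|b\|\le B$ with $B\ge1$, put $J=\lceil\log_2(B/t)\rceil$.

### 4.3 A Newton Step That Needs No Regularity

Let $Q=M_{b^t,t}M_{b,t}$. This Markov operator crosses the plan $\pi_t(b^t,b)$ and returns. It is reversible for $G(b)$.

**Lemma 4.2 (Newton Step).** *Let $\|b\|\le B$, $G=G(b)$ and $\omega\in(0,1)$. Suppose $\|r\|\le1/2$ and $\int r\,dG=0$. Put*

$$\kappa=\frac{\omega t^2}{11B},\qquad b'=b+t(\kappa+I-Q)^{-1}r .$$

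*Then $\|b'\|\le12B/(\omega t)$ and*

$$\Delta\big((1+r)G,\;G(b')\big)\le\int r^2\,dG+\omega .$$

*Proof.* See Appendix B.

The linearization error is quadratic with constant one, at every temperature and in every dimension. The reason is that Prékopa's theorem bounds the new marginal from above at every point. Conservation of mass then turns this into a lower bound in $L^1$.

### 4.4 Two Repairs

Two difficulties remain. A Newton step can destroy tameness, after which we could not sample the next chain. It can also leave a region almost empty, and bounded relative changes would refill that region too slowly. We repair each defect by descending through $J$ temperatures.

**Lemma 4.3 (Convexification).** *Let $\|b\|\le B$, $\Lambda\ge1$, $\omega\in(0,1)$ and $k=\log(5J\Lambda/\omega)$. Pointwise operations and $O(J^2)$ transforms of $15k$-tame potentials produce a potential $\operatorname{Conv}(b)$ that is $15k$-tame at temperature $t$. It has norm at most $70kB$, and*

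$$\Delta\big(h,G(\operatorname{Conv}(b))\big)\le\Delta(h,G(b))+\omega\qquad\text{for all }0\le h\le\Lambda .$$

**Lemma 4.4 (Seeding).** *Let $\|b\|\le B$ and $N\ge e$, and let $\beta$ be a probability density with $\|\log\beta\|\le\log N$. Starting from $b$ and $b^t$, pointwise operations and $O(J^3)$ transforms of $(\log N)$-tame potentials produce a potential $b'$ and its marginal $G'=G(b')$ such that $\|b'\|\le B+2\log N$ and*

$$\Delta(G(b),G')\le\frac{J+1}N,\qquad \int\log_+\frac{\beta}{G'}\,d\beta\le17\log N .$$

*Proofs.* See Appendix C.

Seeding places a polynomially small amount of mass on much of the deficit. Newton steps then grow that mass geometrically.

**Theorem 4.3 (Polylogarithmic Number of Steps).** *Let $\mu$ be as in Section 3.1, let $\ell$ exceed an absolute constant, and let $\epsilon_0=e^{-4\ell}\le t\le1/2$. Suppose $\epsilon_0\le f\le e^\ell$ and $\mu(f)=1-\epsilon_0$. Starting from $b=0$, one obtains an $O(\ell)$-tame potential $b$ with*

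$$\Delta(f,G(b))\le97\epsilon_0$$

*by $O(\ell^3)$ Newton steps and $O(\ell^{13})$ transforms, pointwise operations and integrals against $\mu$. Every Newton step and transform is applied to an $O(\ell)$-tame potential, and all potentials have norm $e^{O(\ell^4)}$.*

*Proof.* See Appendix D.

**From Steps to Evaluations.** The algorithm never stores a potential. To evaluate one at a point, it runs a Markov chain that calls the preceding potentials at other points. Appendix E shows that each level multiplies the cost by a dimension-free, quasi-polynomial factor. Theorem 4.3 bounds the number of levels.

## 5 Examples

**Finitely Many Outcomes.** Suppose there are $n\ge2$ outcomes. Then $\mathbb Ee^{\imath}=\sum_y\mathbb E[p(y\mid X)^2]/p(y)\le n$. By Jensen's inequality, Assumption 1 holds with $K=\log_2n$, whatever the likelihood. A binary preference query has $K=1$.

**Nonlinear Inverse Problems.** Let $Y=\mathsf F(X)+\eta$ with $\eta\sim\mathcal N(0,I_m)$. Suppose $V=\mathsf F(X)-y_0$ satisfies $\mathbb Ee^{|V|^2/R^2}\le2$ for some $y_0$ and some $R\ge1$. Such an $R$ exists if $\mathsf F$ is bounded or Lipschitz. With $q$ the density of $\mathcal N(y_0,I_m)$,

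$$\imath=\tfrac12|V|^2+\langle V,\eta\rangle+\log\frac{q(Y)}{p(Y)}.$$

Take $K=2R^2$. Since $\mathbb E[q(Y)/p(Y)]=1$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{\imath/K}\le(\mathbb Ee^{2|V|^2/K})^{1/2}\le2$.

**Choosing a Design.** Suppose every design in a finite set $\Xi$ satisfies Assumption 1. Take the median of $O(\log(2|\Xi|/\delta))$ independent estimates for each design, and choose the largest. With probability at least $1-\delta$, the chosen design is within $8\epsilon$ of optimal.

## 6 Conclusion

Under a Gaussian prior and Assumption 1, the quadratic Wasserstein utility can be estimated from a dimension-free, quasi-polynomial number of likelihood evaluations. The cost depends on how informative the experiment is, and the likelihood needs no smoothness. By Section 3.2, a dimension-free guarantee is impossible from samples alone.

**Future Work.** The exponent 30 has not been optimized, and we do not know whether polynomial cost in $\Lambda/\epsilon$ is possible. The bound is of no use for very informative experiments, where $K$ is large. The Newton step uses the bilinear form of the quadratic cost, so the proof does not cover $W_1$. Its key inequality holds for every log-concave prior, but our proofs of Lemma 4.1 and of the sampling bound use Gaussianity.

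## Appendix A. Proof of the Comparison Lemma

**Part 1.** Let $(X,Z)$ be an optimal coupling of $\alpha$ and $\beta$. Write $X=M+V$ and $Z=M-V$, and let primes denote an independent copy. Put

$$F=e^{(a(X)+b(Z))/2T}\big(\alpha(X)\beta(Z)\big)^{-1/2}.$$

Exchanging the two copies and using the arithmetic–geometric mean inequality gives

$$1\ge\mathbb E\,\frac{e^{(a(X)+b(Z'))/T}k_T(X,Z')}{\alpha(X)\beta(Z')}\ge\mathbb E\Big[FF'\sqrt{k_T(X,Z')k_T(X',Z)}\Big].$$

We have

$$\langle X,Z'\rangle+\langle X',Z\rangle=2\langle M,M'\rangle-2\langle V,V'\rangle,\qquad q_T(X)+q_T(Z)\le2q_T(M)+|V|^2 .$$

So the square root is at least $k_T(M,M')e^{-(|V|^2+|V'|^2)/T}$. Put $w=Fe^{-|V|^2/T}$, and let $k^\circ$ be the Ornstein–Uhlenbeck density with times $\tau_i/2$. The semigroup property and Jensen's inequality give

$$1\ge\mathbb E[ww'k_T(M,M')]=\int\big(\mathbb E[w\,k^\circ(M,u)]\big)^2\mu(du)\ge(\mathbb Ew)^2\ge e^{2\mathbb E\log w}.$$

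Since $2\mathbb E|V|^2=W(\alpha,\beta)$, the last exponent equals $D_{a,b}(\alpha,\beta)/T-H(\alpha)-H(\beta)$.

**Part 2.** We use the integral maximum principle (Grigor'yan, 1994). The kernel $P_T$ is the time-one map of the generator $\mathcal L=\sum_i\tau_i(\sigma_i^2\partial_i^2-x_i\partial_i)$, and $\tau_i\sigma_i^2\le T/2$. For bounded Lipschitz $h$, let

$$h_s(z)=\inf_x\Big\{h(x)+\frac{|x-z|^2}{2s}\Big\},\qquad w_s=e^{s\mathcal L}\big(\sqrt\alpha\,e^{-h/T}\big).$$

The Hopf–Lax formula gives $\partial_sh_s=-|\nabla h_s|^2/2$ almost everywhere. Integrating by parts and completing the square,

$$\frac d{ds}\mu\big(w_s^2e^{2h_s/T}\big)\le\mu\Big(w_s^2e^{2h_s/T}\sum_i\Big(\frac{2\tau_i\sigma_i^2}{T^2}-\frac1T\Big)(\partial_ih_s)^2\Big)\le0 .$$

The initial value is one. By Cauchy–Schwarz, with $R_T=k_T\,\mu\otimes\mu$,

$$\int\sqrt{\alpha(x)\beta(z)}\;e^{(h_1(z)-h(x))/T}\,dR_T\le1 .$$

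Apply the Gibbs variational inequality, and take the supremum over $h$ by Kantorovich duality. Every coupling $\pi$ of $\alpha$ and $\beta$ then satisfies

$$T\,\mathrm{KL}(\pi\,|\,R_T)\ge W(\alpha,\beta)+\tfrac T2\big(H(\alpha)+H(\beta)\big).$$

For the normalized restriction, the left side equals $\int a\,d\alpha+\int b\,d\beta-T\log m$.

**Part 3.** Let $m$ be the mass of $\pi_T(a,b)$. Part 2 at temperature $T$ and Part 1 at temperature $t$ give $T\log m\le(t-T/2)(H(\alpha)+H(\beta))\le0$. ∎

## Appendix B. Proof of the Newton Estimate

**A pointwise bound.** For a potential $\phi$ and a fixed point $z$,

$$G(b+st\phi)(z)=\int\frac{e^{(\langle x,z\rangle+b(z)-q_t(z))/t+s\phi(z)}}{\int e^{(\langle x,z'\rangle+b(z')-q_t(z'))/t+s\phi(z')}\mu(dz')}\,\mu(dx).$$

As functions of $(x,s)$, the numerator is log-affine and the denominator is log-convex. The Lebesgue density of $\mu$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the integral is log-concave in $s$. Its logarithmic derivative at $s=0$ is $\phi(z)-Q\phi(z)$. Hence

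$$G(b+t\phi)\le G\,e^{(I-Q)\phi}.\tag{1}$$

**A spectral gap.** Let $(X,Z)\sim\pi_t(b^t,b)$ and $h(x)=\mathbb E[\phi(Z)\mid X=x]$. Then

$$\mathcal E:=\int\phi\,(I-Q)\phi\,dG=\mathbb E\operatorname{Var}(\phi(Z)\mid X),\qquad\nabla h(x)=\tfrac1t\operatorname{Cov}(\phi(Z),Z\mid X=x).$$

For a unit vector $v$, the variable $S=\langle v,Z-A_tx\rangle$ is centered Gaussian with variance at most $t$ under $P_t(x,\cdot)$. The conditional law of $Z$ has density at most $e^{2B/t}$ relative to $P_t(x,\cdot)$. Jensen's inequality therefore gives

$$\mathbb E[S^2\mid X=x]\le4t\log\big(\sqrt2\,e^{2B/t}\big)\le10B .$$

Thus $\mu(|\nabla h|^2)\le10Bt^{-2}\mathcal E$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}_G(\phi)=\mathcal E+\operatorname{Var}_\mu(h)\le11Bt^{-2}\mathcal E .$$

So $I-Q\ge\kappa/\omega$ on centered functions in $L^2(G)$.

**The step.** Take $\phi=(\kappa+I-Q)^{-1}r=\sum_{n\ge0}(1+\kappa)^{-n-1}Q^nr$. Then $\|\kappa\phi\|\le1/2$, which gives the bound on $\|b'\|$. The function $\tilde r=(I-Q)\phi=r-\kappa\phi$ is centered and bounded by one. The spectral theorem gives

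$$\|\tilde r\|_{L^2(G)}\le\|r\|_{L^2(G)},\qquad\|r-\tilde r\|_{L^2(G)}\le\omega .$$

Since $G(b')$ has mass one, (1) implies

$$\Delta\big((1+\tilde r)G,G(b')\big)\le\mu\big(Ge^{\tilde r}-G(b')\big)=\int(e^{\tilde r}-1-\tilde r)\,dG\le\int r^2\,dG .$$

Replacing $\tilde r$ by $r$ on the left costs at most $\omega$. ∎

## Appendix C. Proofs of the Two Repairs

Both constructions use the temperatures $T_j=2^{J-j}t$ for $0\le j\le J$, so that $B\le T_0\le2B$. They also share the following step.

**Lemma C.1 (Damped Sinkhorn Step).** *Let $a\in\mathcal C$ and $\lambda\ge1$, and let $\beta$ be a probability density with $\|\log\beta\|\le\log N$. With $O(\lambda\log(\lambda(2+\|a\|/T)))$ transforms of $(\log N)$-tame potentials, one obtains $a'\in\mathcal C$ with $\inf a\le a'\le a$ and*

$$\lambda T\log_+(\rho/N)-T\le a-a'\le\lambda T\log_+(\rho/N).\tag{2}$$

*Here $\rho$ is the first marginal of $\pi_T(a',(a')^T+T\log\beta)$, a plan whose second marginal is $\beta$.*

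*Proof.* Put $\theta=\lambda/(1+\lambda)$ and

$$\Psi(u)=\min\big\{a,\;(1-\theta)a+\theta\big[(u^T+T\log\beta)^T+T\log N\big]\big\}.$$

This map preserves order, is a $\theta$-contraction, and takes values in $\mathcal C$. Because $\beta\le N$, it preserves the inequality $u\ge\inf a$. The iterates $u_n=\Psi^n(a)$ therefore decrease and stay above $\inf a$.

Let $p_n=a-u_n$, and let $\rho_n$ be the first marginal associated with $u_n$. Then

$$p_{n+1}=\theta\big(p_n+T\log(\rho_n/N)\big)_+,\qquad p_n\le p_{n+1}\le p_n+2\theta^n\|a\|.$$

Take $a'=u_n$. The inequality $p_n\le p_{n+1}$ gives the upper bound in (2). The other inequality gives the lower bound once $2(1+\lambda)\theta^n\|a\|\le T$. ∎

### Proof of Lemma 4.3

Start with the constant $c_0=B$. Given $c_j\in\mathcal C$, define the $15k$-tame potential

$$b_j=\max\{\min\{b,c_j\},\;c_j-15kT_j\}.$$

If $j<J$, put $a_j=b_j^{T_j}$ and $\hat b_j=a_j^{T_j}$. Apply Lemma C.1 to $\hat b_j$ at temperature $T=T_{j+1}$, with $\beta=1$, $N=1$ and $\lambda=2$. Call the result $\bar b$, and set $c_{j+1}=\bar b+4kT$. With $\rho=G_T(\bar b)$, inequality (2) reads

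$$2T\log_+\rho-T\le\hat b_j-\bar b\le2T\log_+\rho .\tag{3}$$

The output is $\operatorname{Conv}(b)=b_J$. All norms are at most $B+17k\sum_jT_j\le70kB$.

Let $a=b^t$. This function is used only in the analysis. We prove by induction that

$$\mu\{c_j<b\}\le2je^{-k},\qquad\mu\{c_j^{T_j}<a-14kT_j\}\le2je^{-k}.\tag{4}$$

Both sets are empty for $j=0$.

*First bound.* By Markov's inequality, each of the probability densities $G_{T_j}(b_j)$ and $\rho$ is at most $e^k$ outside a set of measure $e^{-k}$. Outside these two sets, $\hat b_j\ge b_j-2kT$ and $\bar b\ge\hat b_j-2kT$. There, $c_{j+1}\ge b_j\ge\min\{b,c_j\}$.

*Second bound.* Since $b_j\le\max\{b,c_j-15kT_j\}$,

$$e^{(a-b_j^{T_j})/T_j}\le e^{(a-b^{T_j})/T_j}+e^{-15k}e^{(a-c_j^{T_j})/T_j}.\tag{5}$$

For $j<J$, the first term on the right has integral at most one by Lemma 4.1(3). The second is at most $e^{-k}$ outside the second set in (4). So, outside a further set of measure $e^{-k}$, the right side is at most $e^{2k}$. This means $a_j\ge a-4kT$.

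Next put $\bar a=\bar b^T$ and $E=\{\bar a<a_j-6kT\}$. Suppose $m=\mu(E)>0$. Restrict $\pi_T(\bar a,\bar b)$ to $E\times\mathbb R^d$ and normalize, with marginals $\alpha$ and $\beta'$. Put $L=\int\log_+\rho\,d\beta'$. Then $H(\alpha)=\log(1/m)$, and $H(\beta')\le\log(1/m)+L$ because $\beta'\le\rho/m$.

Lemma 4.1(2) and (3) give the first inequality below. Lemma 4.1(1) at temperature $2T$ gives the second:

$$T\log m+6kT+2TL-T\le D_{a_j,\hat b_j}(\alpha,\beta')\le4T\log(1/m)+2TL .$$

Since $k\ge1$, it follows that $m\le e^{-k}$. Outside all these sets, $c_{j+1}^T=\bar a-4kT\ge a-14kT$. This proves (4).

*Conclusion.* For $j=J$, the first term on the right of (5) equals one. So there are sets $E_1,E_2$, each of measure at most $2Je^{-k}$, such that $e^{(a-b_J^t)/t}\le1+e^{-k}$ outside $E_1$ and $b_J\ge b$ outside $E_2$. Hence

$$\pi_t(b_J^t,b_J)\ge(1-e^{-k})\,\pi_t(a,b)\qquad\text{on }E_1^c\times E_2^c .$$

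The integral of $(G(b)-G(b_J))_+$ over $E_2^c$ is therefore at most $\mu(E_1)+e^{-k}$. The set $E_2$ contributes at most $\Lambda\mu(E_2)$ to the deficit. The total is at most $5J\Lambda e^{-k}=\omega$. ∎

### Proof of Lemma 4.4

Let $a_0=a=b^t$. Obtain $a_{j+1}$ from $a_j$ by Lemma C.1 at temperature $T_{j+1}$, with the given $\beta,N$ and with $\lambda=3J+2$. Put $b_j=a_j^{T_j}+T_j\log\beta$. The plan $\pi_j=\pi_{T_j}(a_j,b_j)$ has second marginal $\beta$. Call its first marginal $\rho_j$. Since $T_0\ge B$, we have $\rho_0\le e^2N$.

*The entropy of $\rho_j$ stays small.* Define

$$\Phi(\rho)=\mu\big(\rho\log_+(\rho/N)-(\rho-N)_+\big).$$

This functional is convex, with derivative $\log_+(\rho/N)$, and $H(\rho)\le\Phi(\rho)+\log N+1$.

Let $T=T_{j+1}$ and $D_j(\rho)=D_{a_j,b_j}(\rho,\beta)$. By Lemma 4.1, both $D_j(\rho_j)$ and $D_{j+1}(\rho_{j+1})$ are nonnegative, and

$$\begin{aligned}\int(a_j-a_{j+1})\,d(\rho_{j+1}-\rho_j)&=D_j(\rho_{j+1})-D_j(\rho_j)+D_{j+1}(\rho_j)-D_{j+1}(\rho_{j+1})\\&\le T\big(2H(\rho_{j+1})+H(\rho_j)+3H(\beta)\big).\end{aligned}$$

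By (2) and convexity, the left side is at least $\lambda T(\Phi(\rho_{j+1})-\Phi(\rho_j))-T$. With $F_j=\Phi(\rho_j)+2\log N+2$, this yields $\lambda(F_{j+1}-F_j)\le2F_{j+1}+F_j$. Equivalently, $F_{j+1}\le(1+1/J)F_j$. Since $\Phi(\rho_0)\le2$,

$$\int\log(N+\rho_J)\,d\rho_J\le F_J\le e\,(2\log N+4)\le17\log N .\tag{6}$$

*The new potential.* Define $b'$ by $e^{b'/t}=e^{b/t}+e^{b_J/t}/N$. Its transform is explicit:

$$e^{-(b')^t/t}=e^{-a/t}+e^{-a_J/t}\rho_J/N .$$

One more transform gives $G'$. We have $a_J\le a$. By (2), equality holds outside $\Omega=\bigcup_{j\ge1}\{\rho_j>N\}$, and $\mu(\Omega)\le J/N$. The plan $\pi'=\pi_t((b')^t,b')$ therefore satisfies

$$\pi'\ge\frac{\mathbf 1_{\Omega^c}(x)}{1+\rho_J(x)/N}\,\pi_t(a,b),\qquad\pi'\ge\frac{\pi_J}{N+\rho_J(x)} .$$

The first inequality gives $\Delta(G(b),G')\le\mu(\Omega)+1/N$. The second, with Jensen's inequality, gives

$$\log_+\frac{\beta(z)}{G'(z)}\le\mathbb E_{\pi_J}\big[\log(N+\rho_J(X))\mid Z=z\big].$$

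Integrate against $\beta$ and use (6). ∎

## Appendix D. Proof of Theorem 4.3

Set

$$N=e^{6\ell},\quad u_0=N^{-34},\quad\eta=\frac1{64\log(1/u_0)},\quad u_i=(1+\eta)^iu_0,\quad s_i=u_i-u_0 .$$

Let $n$ be the first index with $s_n\ge1/8$. Then $s_n\le1/4$, $u_n\le1/2$ and $n\le2\log(1/u_0)/\eta=O(\ell^2)$. Put $\omega=\epsilon_0u_0/(2n+1)$, and use $\Lambda=e^\ell$ in Lemma 4.3. We assume throughout that $J\le e^\ell$, and verify this at the end.

A *round* starts from a tame potential $b$, with $G=G(b)$ and $\delta=\Delta(f,G)$. We construct a tame potential whose deficit is at most $\frac{31}{32}\delta+3\epsilon_0$.

**Step 1: Seed the deficit.** Apply Lemma 4.4 with

$$\beta=\frac{(f-G)_++\epsilon_0}{\delta+\epsilon_0}\in[1/N,N].$$

It gives $b'$ and $G'$ with $\Delta(G,G')\le\epsilon_0$. Hence $\delta':=\Delta(f,G')\le\delta+\epsilon_0$. By Markov's inequality, the set $E=\{G'\ge u_0\beta\}$ has $\beta(E)\ge1/2$. Since $\delta+\epsilon_0\le1$,

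$$G'/u_0\ge(f-G)_+\ \text{ on }E,\qquad\mu\big((f-G)_+\mathbf 1_E\big)\ge(\delta-\epsilon_0)/2 .\tag{7}$$

**Step 2: Choose intermediate targets.** Put

$$h=\min\{(f-G')_+,\,G'/u_0\},\qquad f_i=\min\{G',f\}+s_ih\le f .$$

Considering the cases $G'\le G$ and $G'>G$ separately, the first part of (7) gives

$$f_n\ge\min\{G,f\}+s_n(f-G)_+\mathbf 1_E-(G-G')_+ .$$

Integrating,

$$\mu(f-f_n)\le\delta-(\delta-\epsilon_0)/16+\epsilon_0 .\tag{8}$$

Also $f_{i+1}-f_i=\eta u_ih$ and $f_i\ge u_ih$. So the growth rate $\gamma_i=f_{i+1}/f_i-1$ takes values in $[0,\eta]$.

**Step 3: Follow the targets.** Let $b_0=\operatorname{Conv}(b')$. Given $b_i$ and $G_i=G(b_i)$, put

$$w_i=\min\{1,f_i/G_i\},\qquad r_i=\gamma_iw_i-\chi_i(1-w_i),$$

where the constant $\chi_i$ is chosen so that $\int r_i\,dG_i=0$. Let $b_{i+1}$ be the convexification of the Newton step from $b_i$ in the direction $r_i$. We have

$$\int\gamma_iw_i\,dG_i\le\eta u_i\delta',\qquad\int(1-w_i)\,dG_i\ge1-\mu(f_i)\ge\epsilon_0+\tfrac34\delta' .$$

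Thus $0\le\chi_i\le\eta$, $\|r_i\|\le\eta$ and $\int r_i^2\,dG_i\le2\eta^2u_i\delta'$. Moreover,

$$(1+r_i)G_i\ge(1+\gamma_i)\min\{G_i,f_i\}.$$

Let $m_i=\Delta(f_i,G_i)$. Lemmas 4.2 and 4.3 now give

$$m_0\le\omega,\qquad m_{i+1}\le(1+\eta)m_i+2\eta^2u_i\delta'+2\omega .$$

Divide by $u_{i+1}$ and sum. Since $2n\eta^2\le1/16$,

$$m_n\le u_n\Big(2n\eta^2\delta'+\frac{(2n+1)\omega}{u_0}\Big)\le\frac{\delta'}{32}+\epsilon_0 .$$

Together with (8), this gives $\Delta(f,G_n)\le\frac{31}{32}\delta+3\epsilon_0$.

**Step 4: Count.** After $\lceil32\log(1/\epsilon_0)\rceil$ rounds, the deficit is at most $97\epsilon_0$. There are $O(\ell)$ seedings, and $O(\ell^3)$ Newton steps and convexifications.

While $J\le e^\ell$, the tameness constants are $O(\ell)$, and each of these operations multiplies the a priori bound $B$ by $e^{O(\ell)}$. By induction, $\log B$ and $J$ remain $O(\ell^4)$. This justifies $J\le e^\ell$ for large $\ell$. The total number of operations is $O(\ell J^3+\ell^3J^2)=O(\ell^{13})$. ∎

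## Appendix E. Proof of Theorem 4.1

### E.1 Dimension-Free Sampling

**Lemma E.1.** *Let $\Gamma\ge2$, $T\ge1/\Gamma$ and $\zeta\le1/2$, and let $c\in\mathcal C$ satisfy $\|c\|\le\Gamma$. For every $x$, a Metropolis chain with $(\Gamma\log(2/\zeta))^{O(1)}$ steps samples $M_{c,T}(x,\cdot)$ within total variation $\zeta$.*

*Proof.* Write $z=A_Tx+(TA_T)^{1/2}u$ and $F(u)=c(z)/T$. The target becomes $\varpi\propto e^F\mathcal N(0,I)$, with $\|F\|\le\Gamma^2$. In the sense of distributions, $\nabla^2F\preceq A_T\preceq(1-\frac1{3\Gamma})I$. So $\varpi$ is $\frac1{3\Gamma}$-strongly log-concave. For a supergradient $p$ of $F$ at $u$, we have $F(u-p)\le F(u)-|p|^2/2$. Hence $F$ is $2\Gamma$-Lipschitz.

Use the Crank–Nicolson proposal $u'=u\cos h+v\sin h$, with $v$ standard Gaussian, and accept with probability $\min\{1,e^{F(u')-F(u)}\}$ (Cotter et al., 2013). We run the lazy version of this chain from $\mathcal N(0,I)$.

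Suppose $u$ is standard Gaussian. Along the rotation from $u$ to $u'$, position and velocity are independent standard Gaussians. Integrating along the rotation and using Jensen's inequality (Pisier, 1986) gives $\mathbb Ee^{s(F(u')-F(u))}\le e^{2s^2h^2\Gamma^2}$ for all real $s$.

Call $u$ good if $\mathbb P(|F(u')-F(u)|>0.1\mid u)\le0.1$. Then

$$\varpi(\text{not good})\le20\,e^{2\Gamma^2}e^{-1/(800\Gamma^2h^2)} .$$

A good point rejects with probability at most $0.2$. Proposals from points within distance $\sin h$ differ by at most $0.4$ in total variation. So the transition laws of two good points within that distance differ by at most $0.8$.

Take a set $S$ with $\varpi(S)\le1/2$. Let $S_1\subset S$ and $S_2\subset S^c$ consist of the good points that cross to the other side with probability less than $0.1$. Let $S_3$ be the rest of the space. Then $\operatorname{dist}(S_1,S_2)\ge\sin h$. For an $m$-strongly log-concave measure, Cousins and Vempala (2014) prove

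$$\varpi(S_3)\ge(\log2)\sqrt m\,\operatorname{dist}(S_1,S_2)\,\varpi(S_1)\varpi(S_2).$$

Either $\varpi(S_3)\ge\varpi(S)/2$ or $\varpi(S_1)\varpi(S_2)\ge\varpi(S)/8$. In both cases $\varpi(S_3)\ge h\,\varpi(S)/(C\sqrt\Gamma)$. The stationary flow out of $S$ is at least $(\varpi(S_3)-\varpi(\text{not good}))/20$.

Put $s=\zeta e^{-2\Gamma^2}/2$, and take $h^{-2}$ to be a large constant times $\Gamma^2(\Gamma^2+\log(1/\zeta))$. Then the flow of the lazy chain out of every such $S$ is at least $\varphi\,(\varpi(S)-s)$, with $\varphi=h/(C\sqrt\Gamma)$.

Under this condition, a lazy reversible chain whose initial density is at most $M$ is within total variation $Ms+M(1-\varphi^2/2)^n$ of its target after $n$ steps (Lovász and Simonovits, 1993). Here $M=e^{2\Gamma^2}$, and the claim follows. ∎

### E.2 Nested Evaluation

A *program* with bound $\Gamma\ge2$ is a list of functions of norm at most $\Gamma$. The first entry is $g$. Each later entry is obtained from earlier ones in one of four ways:

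1. an explicit $\Gamma$-Lipschitz function of a bounded number of entries, applied pointwise;
2. the constant $\mu(h)$;
3. $b^T$ or $M_{b,T}h$, where $T\ge1/\Gamma$ and $\|b-c\|\le T\log\Gamma$ for an earlier entry $c\in\mathcal C$;
4. $(\kappa+I-M_{b^T,T}M_{b,T})^{-1}h$, where $1/\Gamma\le\kappa\le1$, $b$ is as in 3, and $b^T$ is an earlier entry.

**Lemma E.2.** *The last entry of a program of length $S$ can be estimated at any point, with mean absolute error $1/\Gamma$, from at most $\exp(CS^2\log(S\Gamma))$ evaluations of $g$.*

*Proof.* We show that an entry can be estimated with mean absolute error $\zeta$ from $(\Gamma/\zeta)^{C}$ fresh estimates of earlier entries, each with mean absolute error

$$\zeta'=\zeta\,(\Gamma\log(2/\zeta))^{-C}.\tag{9}$$

This is immediate for operations 1 and 2.

For operations 3 and 4, first suppose that earlier entries are known exactly. Sample $M_{b,T}(x,\cdot)$ by rejection from $M_{c,T}(x,\cdot)$. The acceptance probability is $e^{(b-c)/T}/\Gamma\ge\Gamma^{-2}$, and Lemma E.1 supplies the proposals. The same procedure works for $sb$ with $0\le s\le1$, because $sc\in\mathcal C$. Now use

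$$b^T(x)=-\int_0^1(M_{sb,T}\,b)(x)\,ds,\qquad(\kappa+I-Q)^{-1}h(z)=\kappa^{-1}\mathbb E\,h(Z_\tau).$$

Here $(Z_n)$ is the chain with kernel $Q=M_{b^T,T}M_{b,T}$ started at $z$, and $\mathbb P(\tau=n)=\kappa(1+\kappa)^{-n-1}$.

Truncate $\tau$ and the rejection loops. One sample, bounded by $\Gamma^2$ and with bias at most $\zeta/3$, then takes $(\Gamma\log(2/\zeta))^{O(1)}$ accept-or-reject decisions. An average of $9\Gamma^4/\zeta^2$ samples has standard deviation at most $\zeta/3$.

Now replace the exact values by fresh estimates, and couple the two procedures. Each acceptance probability, capped at one, is $\Gamma$-Lipschitz in each of the two values it uses. Given that all previous decisions agree, the next one differs with probability at most $2\Gamma\zeta'$. Summing over the decisions, and adding the error in the final function value, the mean absolute change in each sample is at most $\zeta/3$ under (9). This proves the claim.

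Iterating (9) through $S$ levels keeps $\log(1/\zeta)$ at $O(S\log(S\Gamma))$. Multiplying the $S$ branching factors gives the bound. ∎

### E.3 The Estimator

Let $\ell$ be the larger of $\log(\Lambda/\epsilon)$ and a large absolute constant. Put $t=\epsilon_0=e^{-4\ell}$ and $f=(1-2\epsilon_0)\nu+\epsilon_0$. Let $b$ be given by Theorem 4.3, with $a=b^t$ and $G=G(b)$. Define

$$w=\min\{1,f/G\},\qquad m=\mu(wG)\ge1-98\epsilon_0,\qquad\tilde b=b+t\log(w/m).$$

The plan $\pi_t(a,\tilde b)$ has mass one. Its marginals satisfy $\alpha\le1/m$ and $\beta\le f/m$. Put

$$\mathcal W=\int a\,d\alpha+\int\tilde b\,d\beta=m^{-1}\mu\big(a\,M_{b,t}w+M_{b,t}(w\tilde b)\big).$$

By Lemma 4.1, $0\le\mathcal W-W(\alpha,\beta)\le t(H(\alpha)+H(\beta))=O(t\ell)$.

The densities $\alpha$ and $\beta$ are within total variation $99\epsilon_0$ of $\mu$ and $\nu$, respectively. Two probability densities bounded by $2\Lambda$, at total variation distance $s$, satisfy $W_2^2\le8s\log(2\Lambda/s)$. To see this, leave their common part fixed and apply Talagrand's inequality to the two normalized remainders. All the distances involved are $O(\sqrt\ell)$, so

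$$|2\mathcal W-W_2^2(\mu,\nu)|=O(\ell\sqrt{\epsilon_0})\le\epsilon/2 .$$

It remains to check that $\mathcal W$ is the last entry of a program with $S=O(\ell^{13})$ and $\log\Gamma=O(\ell^4)$.

- The sequence of operations and all a priori bounds depend only on $\ell$.
- Marginals and the targets $f_i$ are represented by their logarithms, which have norm $e^{O(\ell^4)}$.
- The function $\log(f_i/G')$ is a 1-Lipschitz function of $\log(f/G')$.
- The constants $\delta$, $\chi_i$ and $m$ are computed from $\mu$-integrals of functions bounded by $e^\ell$. For $\chi_i$, use $\int(1-w_i)\,dG_i=1-\mu(\min\{G_i,f_i\})$.
- The scalar denominators $\mu(g)$, $\delta+\epsilon_0$, $\int(1-w_i)\,dG_i$ and $m$ are at least $\epsilon_0$.

Hence every pointwise formula is $\Gamma$-Lipschitz once its arguments are clipped to their known ranges. Lemma E.2 estimates $2\mathcal W$ with mean absolute error $2/\Gamma\le\epsilon/2$ from $\exp(O(\ell^{30}))$ evaluations. Because all loops are truncated, the bound on evaluations holds for every input $g$. ∎

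## Appendix F. Proof of Theorem 4.2

Let $f_Y$ be the posterior density and $I_Y=\int f_Y^{1/K}d\mu^Y$, so that $\mathbb EI_Y\le2$. The inequalities of Talagrand and Jensen give $W_2^2(\mu,\mu^Y)\le2K\log I_Y$. Hence

$$\mathbb E\,W_2^4(\mu,\mu^Y)\le8K^2 .\tag{10}$$

Put $\tau=c(\epsilon/K)^4$ for a small constant $c$, and let $M=K\log(2/\tau^2)$ and $\Lambda=2e^{3M}$. Simulate $(X,Y)$ and run the algorithm of Theorem 4.1, with accuracy $\epsilon/4$, on

$$g(x)=\min\Big\{1,\;\frac{p(Y\mid x)}{e^{2M}p(Y\mid X)}\Big\}.$$

Clip its output to $[0,2\log\Lambda]$.

Call the draw good if $I_Y\le2/\tau$ and $|\imath|\le M$. By Assumption 1, the bound $\mathbb Ee^{-\imath}\le1$ and Markov's inequality, a draw fails to be good with probability at most $3\tau$. By (10), such draws contribute $O(K\sqrt\tau+M\tau)$ to the mean absolute error.

On a good draw, $g=\min\{1,f_Y/L\}$ with $L=e^{2M+\imath}\in[e^M,e^{3M}]$. Also $\mu^Y\{f_Y>L\}\le I_Ye^{-M/K}\le\tau$. Hence $\mu(g)\ge1/\Lambda$, and

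$$\mu^Y=(1-s)\nu+s\nu'$$

for some $s\le\tau$ and some probability measure $\nu'$. If $s>0$, then $\nu'\le f_Y/s$, and Jensen's inequality gives $H(\nu')\le\log(1/s)+K\log(I_Y/s)$. Therefore

$$W_2^2(\mu^Y,\nu)\le4s\big(H(\nu')+\log\Lambda\big)=O(\tau M).$$

Since $W_2^2(\mu,\nu)\le2\log\Lambda=O(M)$, the squared distances from $\mu$ to $\nu$ and to $\mu^Y$ differ by $O(M\sqrt\tau)$.

For small $c$, the clipped output thus estimates $W_2^2(\mu,\mu^Y)$ with mean absolute error at most $\epsilon/2$. Average $\lceil32K^2/\epsilon^2\rceil$ independent repetitions. By (10), the sampling error adds at most $\epsilon/2$. Finally, $\log(\Lambda/\epsilon)=O(K\log(K/\epsilon))$, which gives the stated cost. ∎
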